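# Robust linear optimization with covering recourse under general symmetric norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage robust linear programs with a nonnegative recourse matrix, a conic first stage, and nonnegative costs and nominal demands. The right-hand side varies in a diagonally scaled ball of a symmetric norm. For the family of norms generated by any rearrangement-invariant norm, and for any bound on the number of nonzeros in a recourse row, we determine the best polynomial-time approximation factor up to an absolute constant, assuming P ≠ NP. The factor is given by a formula in the dual norm and is attained by one linear program. It stays bounded as the number of nonzeros grows exactly when the norm is equivalent to a $D$-norm, counting $L_1$ and $L_\infty$ as limiting cases. Its growth is fastest for the dual $D$-norm.

*Keywords:* Robust optimization; Adjustable optimization; Symmetric norms; Dual norms; Hardness of approximation

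## 1. Introduction

Adjustable robust optimization [5] allows some decisions to wait until the uncertain data are known. For a linear program with covering recourse, the *adjustable robust counterpart* is

$$Z=\inf\{\mathbf c'\mathbf x+Q_\Delta(\mathbf x)\mid \mathbf x\in P\},\tag{1}$$

where

$$Q_\Delta(\mathbf x)=\max_{\|\boldsymbol\xi\|\le\Delta}\ \min_{\mathbf y\ge\mathbf 0}\{\mathbf d'\mathbf y\mid \mathbf A\mathbf x+\mathbf B\mathbf y\ge\check{\mathbf b}+\boldsymbol\Sigma\boldsymbol\xi\}.\tag{2}$$

Here $\mathbf B\in\mathbb R_+^{m\times n}$ has no zero row, $\mathbf d>\mathbf 0$, the matrix $\mathbf A$ is arbitrary, and $\boldsymbol\Sigma$ is diagonal with entries $\sigma_i\ge0$. The norm is *symmetric*, that is, invariant under permutations and sign changes. Each row of $\mathbf B$ has at most $s$ nonzeros; one can always take $s=n$. We call Problem (1) *conic* if $P$ is a polyhedral cone, $\mathbf c'\mathbf x\ge0$ on $P$, and $\check{\mathbf b}\ge\mathbf 0$.

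Without recourse, the role of the norm was settled by Bertsimas, Pachamanova and Sim [8], who wrote the robust counterpart in terms of the dual norm. They introduced the $D$-norm, which for integer $p$ is the sum of the $p$ largest absolute entries, and compared it with the Euclidean norm. The unit ball of its dual is the budgeted set of [9]. With recourse the counterpart is NP-hard, and the corresponding question is how its difficulty depends on the norm.

A sharp answer is known for budgeted sets. Feige et al. [14] proved hardness within $\Omega(\log n/\log\log n)$ under a subexponential-time assumption on 3SAT, and El Housni and Goyal [12] attained this factor with affine policies. El Housni, Foussoul and Goyal [11] extended the upper bound to intersections of $L$ budgets, with an additional factor $O(\log L/\log\log L)$. Splitting a symmetric ball into $O(\log m)$ budgeted sets leads from these results to a polylogarithmic factor, but this factor does not distinguish one norm from another.

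The bounds that do depend on the norm are geometric. Bertsimas and Goyal [7] proved a factor $O(\sqrt m)$ for affine policies, which Bertsimas and Bidkhori [6] refined for particular sets. Ben-Tal, El Housni and Goyal [4] dominate a permutation-invariant set by a simplex, and Thomä, Walther and Schiffer [20] carry this approach to multiple stages. The vertices of the simplex in [4] are those of a $D$-norm ball in the nonnegative orthant. Accordingly, the resulting factor $O(m^{1/4})$ for the Euclidean ball is the distortion given by Proposition 3 of [8]. These geometric results allow negative entries in $\mathbf B$, which ours do not.

In this paper, we determine the approximability of the conic problem norm by norm. Since a single finite-dimensional norm cannot give an NP-hard problem, we work with the family of symmetric norms generated by a norm on functions. Every symmetric norm belongs to such a family. To each family we attach an index $\rho$, defined through the dual norm in Eq. (4). With $K_s=\lceil\ln(8s)\rceil$, we prove that

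- one linear program of polynomial size approximates $Z$ within $400\,\rho(K_s)$;
- it is NP-hard to approximate $Z$ within less than $c_1\rho(K_s)$, where $c_1>0$ is absolute;
- the index is bounded if and only if the norm is equivalent to a $D$-norm.

The following table gives some values.

| Norm defining the uncertainty set | Best factor as $s\to\infty$ |
|---|---|
| $D$-norm, $L_1$, $L_\infty$ | $\Theta(1)$ |
| Ordered norm with harmonic weights | $\Theta(\log\log s/\log\log\log s)$ |
| $L_p$, for fixed $1<p<\infty$ | $\Theta((\log s)^{1/p})$ |
| Maximum of $L_2$ and $L_\infty$ | $\Theta(\sqrt{\log s})$ |
| Maximum of $L_1$ and $L_2$ | $\Theta(\log s/\log\log s)$ |
| Dual $D$-norm (budgeted sets) | $\Theta(\log s/\log\log s)$ |

No symmetric norm is worse than the last line. For budgeted sets, the bounds depend on $s$ in place of $n$, and the hardness requires only P ≠ NP. We have not optimized the constants.

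Section 2 defines the index and analyzes the linear program. Section 3 proves the lower bound. Section 4 characterizes the $D$-norm and computes the table. Section 5 gives upper bounds for uncertain matrices and for multiple stages, which we show to be sharp only for certain classes of norms.

**Notation.** Vectors and matrices are in boldface. We write $\mathbf e$ for the vector of ones, $\mathbf e_i$ for a unit vector, and $t^+=\max\{t,0\}$. Functions whose norms are taken are bounded and have support of finite measure. The distribution function of $f$ is $\lambda_f(t)=\operatorname{meas}\{|f|>t\}$. The nonincreasing rearrangement of $|f|$ is $f^\downarrow$, and similarly for vectors. We put $(f\otimes g)(t,u)=f(t)g(u)$. Finally, $f\prec g$ means that $\int(|f|-t)^+\le\int(|g|-t)^+$ for all $t\ge0$.

## 2. Uncertainty sets defined by a symmetric norm

By a *function norm* we mean a rearrangement-invariant Banach function norm on $[0,\infty)$, in the sense of [3]. Its value at $f$ depends only on $\lambda_f$, so it applies to functions on any measure space. Its dual is

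$$\|g\|^*=\sup\Big\{\int f^\downarrow g^\downarrow\ \Big|\ \|f\|\le1\Big\}.$$

We use the following standard facts [3, Chapters 1 and 2].

**Proposition 1.** (a) *The dual is a function norm, and its dual is the original norm. Moreover, $\int|fg|\le\int f^\downarrow g^\downarrow\le\|f\|\|g\|^*$.*

(b) *If $f\prec g$, then $\|f\|\le\|g\|$. If $0\le f_k\uparrow f$ almost everywhere, then $\|f_k\|\uparrow\|f\|$.*

(c) *The function $\|1_{[0,t]}\|$ is nondecreasing, $\|1_{[0,t]}\|/t$ is nonincreasing, and $\|1_{[0,t]}\|\,\|1_{[0,t]}\|^*=t$.*

Given a vector $\boldsymbol\xi$ and a *mesh* $\mu>0$, let $\boldsymbol\xi^{[\mu]}$ be the step function equal to $\xi_i$ on $[(i-1)\mu,i\mu)$. A function norm *generates* the symmetric norms $\boldsymbol\xi\mapsto\|\boldsymbol\xi^{[\mu]}\|$. The dimension and the mesh are part of the input of Problem (1). Averaging over the mesh intervals does not increase a function norm, by Proposition 1(b). Hence

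$$\max\{\mathbf z'\boldsymbol\xi\mid\|\boldsymbol\xi^{[\mu]}\|\le1\}=\|\mathbf z^{[\mu]}\|^*/\mu.\tag{3}$$

For example, with mesh $1/p$ the norm $\int_0^1f^\downarrow$ generates a multiple of the $D$-norm of [8], and $\max\{\|f\|_\infty,\|f\|_1\}$ generates its dual. An arbitrary symmetric norm $N$ on $\mathbb R^m$ is generated with mesh one by

$$\|f\|=N\Big(\int_0^1f^\downarrow,\dots,\int_{m-1}^mf^\downarrow\Big).$$

**Definition 1** (Recourse index). For an integer $K\ge3$, let $\psi_K(u)=\min\{1,K^{-1}\ln(K/u)\}$ on $(0,K]$, and let $\psi_K=0$ elsewhere. The recourse index of a function norm is

$$\rho(K)=\sup_{g\ne0}\frac{\|g\|^*}{\|g\otimes\psi_K\|^*}.\tag{4}$$

The profile $\psi_K$ has distribution function $Ke^{-Kt}$ for $0\le t<1$, maximum one, and integral $1-e^{-K}$. Thus $\rho$ measures the loss in dual norm when each coordinate is broken into $K$ exponentially distributed fragments.

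**Proposition 2.** *We have $1\le\rho(K)\le K/\ln K$. If $K'\ge K$, then $\rho(K')\le(K'/K)\rho(K)$.*

**Proof.** The inequality $(|g|\psi_K-t)^+\le\psi_K(|g|-t)^+$ gives $g\otimes\psi_K\prec g$, so $\rho(K)\ge1$. The other claims follow from $\psi_K\ge(\ln K/K)1_{(0,1]}$ and $\psi_K\le(K'/K)\psi_{K'}$. $\square$

### 2.1. A linear programming counterpart

The index does not change if we multiply the norm by a constant or dilate the axis. In this subsection we may therefore assume that $\mu=1$ and $\|\mathbf e_1\|=1$, and we identify vectors with step functions. After scaling the recourse variables and then the constraints, we also assume that $\mathbf d=\mathbf e$ and that each row of $\mathbf B$ has largest entry one. Put $K=K_s$ and

$$\mathbf r=\check{\mathbf b}-\mathbf A\mathbf x,\qquad W=\{\mathbf w\ge\mathbf 0\mid\mathbf B'\mathbf w\le\mathbf e\}.$$

The polytope $W$ lies in $[0,1]^m$ and contains every $\mathbf e_i$. By linear programming duality,

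$$Q_\Delta(\mathbf x)=\max_{\mathbf w\in W,\ \|\boldsymbol\xi\|\le\Delta}\mathbf w'(\mathbf r+\boldsymbol\Sigma\boldsymbol\xi)=\max_{\mathbf w\in W}\{\mathbf r'\mathbf w+\Delta\|\boldsymbol\Sigma\mathbf w\|^*\}.\tag{5}$$

We first replace the unit ball by a short list of sorted vectors, as in [1,10]. Let $T=\lfloor\log_2m\rfloor$. Consider the nonincreasing vectors in $\mathbb R^m$ that have entries in $\{0,1,2^{-1},\dots,2^{-T-1}\}$, are constant on each of the blocks

$$\{1\},\ \{2\},\ \{3,4\},\ \dots,\ \{2^{T-1}+1,\dots,2^T\},$$

and vanish beyond position $2^T$. There are $\binom{2T+3}{T+1}\le4m^2$ of them. Let $\mathcal V$ consist of those with norm at most one. Constructing $\mathcal V$ takes $O(m^2)$ evaluations of the norm, and running times are stated relative to these evaluations.

**Lemma 1.** *For every $\mathbf z\in\mathbb R^m$, $\ \|\mathbf z\|^*\le5\max_{\mathbf v\in\mathcal V}\mathbf v'\mathbf z^\downarrow$.*

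**Proof.** Choose a nonincreasing $\mathbf h\ge\mathbf 0$ with $\|\mathbf h\|\le1$ and $\mathbf h'\mathbf z^\downarrow=\|\mathbf z\|^*$. Then $h_1\le1$. On each block, let $\mathbf v$ equal the last entry of $\mathbf h$ in that block, rounded down to an allowed value. Since $\mathbf v\le\mathbf h$, we have $\mathbf v\in\mathcal V$. The block containing $\lceil j/2\rceil$ ends no later than position $j$, so $h_j\le2v_{\lceil j/2\rceil}+1/m$. It follows that $\mathbf h'\mathbf z^\downarrow\le4\mathbf v'\mathbf z^\downarrow+\mathbf e_1'\mathbf z^\downarrow$, and $\mathbf e_1\in\mathcal V$. $\square$

Our approximate counterpart is

$$\begin{aligned}\min\quad&\mathbf c'\mathbf x+\tau\\ \text{s.t.}\quad&\tau\ge\mathbf e'\mathbf y^{\mathbf v}+\mathbf e'\boldsymbol\beta^{\mathbf v},&&\mathbf v\in\mathcal V,\\ &(\mathbf A\mathbf x+\mathbf B\mathbf y^{\mathbf v})_i+\beta_j^{\mathbf v}\ge\check b_i+5\Delta\sigma_iv_j,&&\mathbf v\in\mathcal V,\quad i,j=1,\dots,m,\\ &\mathbf x\in P,\quad\mathbf y^{\mathbf v}\ge\mathbf 0,\quad\boldsymbol\beta^{\mathbf v}\ge\mathbf 0.\end{aligned}\tag{6}$$

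Let $R_\Delta(\mathbf x)$ be the least feasible $\tau$ for a given $\mathbf x$. Dualizing separately for each $\mathbf v$ gives

$$R_\Delta(\mathbf x)=\max_{\mathbf v\in\mathcal V,\ \boldsymbol\pi\ge\mathbf 0}\Big\{\mathbf r'\boldsymbol\omega+5\Delta\sum_{i,j}\pi_{ij}\sigma_iv_j\ \Big|\ \omega_i=\sum_j\pi_{ij},\ \boldsymbol\omega\in W,\ \sum_i\pi_{ij}\le1\Big\}.\tag{7}$$

To compare (7) with (5), we round $\boldsymbol\omega$. Randomized rounding is used for robust covering in [11,12,15], and deleting violators in sparse packing systems is the method of [2]. Treating the top unit of measure separately is familiar from [16,17]. The exponential profile is what makes our rounding sharp for all norms at once.

For $\boldsymbol\omega\in W$, let $g$ take the values $\sigma_i$ on disjoint sets of measure $\omega_i$. Define

$$H=\int_0^1g^\downarrow,\qquad\sigma_0=g^\downarrow(1),\qquad\bar g=\min\{g,\sigma_0\},\qquad\bar\sigma_i=\min\{\sigma_i,\sigma_0\}.$$

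Then $\sigma_0\le H$ and $\int(g-\bar g)\le H$.

**Lemma 2.** *For every $\boldsymbol\omega\in W$ there are random vectors $\mathbf w,\boldsymbol\xi$ and a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ with the following properties.*

(a) *Always $\mathbf w\in W$ and $\|\boldsymbol\xi\|\le1$, and $\boldsymbol\xi$ takes finitely many values.*

(b) *The pair $(w_i,\xi_i)$ is $\mathcal F_i$-measurable, and $E[w_i\mid\mathcal F_{i-1}]\le\omega_i$.*

(c) *The number $\theta=E[\mathbf w'\boldsymbol\Sigma\boldsymbol\xi]$ satisfies $H\le4\theta$ and $\|\bar g\otimes\psi_K\|^*\le36\theta$.*

**Proof.** We give two constructions and keep the one with the larger $\theta$. In both, $\mathcal F_i$ is generated by the draws made for rows $1,\dots,i$.

*First construction.* Choose $0\le p_i\le\omega_i$ with $\sum_ip_i\le1$ and $\sum_ip_i\sigma_i=H$. Mark the rows independently with probabilities $p_i/2$. If $i$ is the first marked row, put $\mathbf w=\boldsymbol\xi=\mathbf e_i$. If no row is marked, let both vectors be zero. Row $i$ is the first marked row with probability at least $p_i/4$. Thus (a) and (b) hold, and $\theta\ge H/4$.

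*Second construction.* Give each row $K$ *trials*, and let $i(\alpha)$ be the row of trial $\alpha$. Order the trials so that $i(\alpha)$ is nondecreasing. Let

$$\Omega=\{(\alpha,\eta)\mid0<\eta\le\omega_{i(\alpha)}\},$$

with Lebesgue measure in $\eta$. The function

$$G(\alpha,\eta)=\bar\sigma_{i(\alpha)}\,\psi_K(K\eta/\omega_{i(\alpha)})$$

has the same distribution as $\bar g\otimes\psi_K$.

Cut $\Omega$ into *cells* $\Omega_1,\Omega_2,\dots$ in order of decreasing $G$. Each has measure one, except that the last may be smaller. Put $\gamma_j=\int_{\Omega_j}G$. We have $G\le H$ on $\Omega_1$ and $G\le\gamma_{j-1}$ on $\Omega_j$ for $j\ge2$. Therefore

$$\|\bar g\otimes\psi_K\|^*\le H+\|\boldsymbol\gamma\|^*.\tag{8}$$

Choose $\mathbf h\ge\mathbf 0$ with $\|\mathbf h\|\le1$ and $\mathbf h'\boldsymbol\gamma=\|\boldsymbol\gamma\|^*$.

Each trial independently draws $\eta_\alpha$ uniformly from $(0,4]$. If $\eta_\alpha\le\omega_{i(\alpha)}$, the trial *lands* at $(\alpha,\eta_\alpha)\in\Omega$ and has weight $X_\alpha=\psi_K(K\eta_\alpha/\omega_{i(\alpha)})$. Otherwise $X_\alpha=0$. A trial $\alpha$ that lands is *accepted* if

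(i) no earlier trial landed in the same cell, and

(ii) $\sum_{\alpha'<\alpha}B_{i(\alpha')l}X_{\alpha'}\le3$ for every column $l$ with $B_{i(\alpha)l}>0$.

Let $w_i$ be one quarter of the total weight of the accepted trials of row $i$. Let $\xi_i$ be the largest $h_j$ over the cells $\Omega_j$ of these trials, or zero if there are none.

Apply (ii) to the last accepted trial whose row meets column $l$. This gives $(\mathbf B'\mathbf w)_l\le(3+1)/4=1$. By (i), the nonzero entries of $\boldsymbol\xi$ come from distinct coordinates of $\mathbf h$, so $\|\boldsymbol\xi\|\le1$. This proves (a). For $0\le t<1$,

$$\Pr(X_\alpha>t)=\tfrac14\omega_{i(\alpha)}e^{-Kt}.$$

Hence $EX_\alpha\le\omega_{i(\alpha)}/(4K)$, and (b) follows from independence.

Now condition on the point where $\alpha$ lands. The expected number of other trials in its cell is at most $1/4$, so (i) fails with probability at most $1/4$. For $b\in[0,1]$ and any trial $\alpha'$,

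$$Ee^{KbX_{\alpha'}/2}\le1+\frac{Kb\,\omega_{i(\alpha')}}8\int_0^\infty e^{-Kt/2}\,dt=1+\frac{b\,\omega_{i(\alpha')}}4.$$

Since $\mathbf B'\boldsymbol\omega\le\mathbf e$, each sum $S$ in (ii) satisfies $Ee^{KS/2}\le e^{K/4}$. Thus

$$\Pr(S>3)\le e^{K/4-3K/2}\le e^{-K}\le\frac1{8s}.$$

There are at most $s$ such sums, so $\alpha$ is accepted with conditional probability at least $1/2$.

An accepted trial in $\Omega_j$ contributes at least $G(\alpha,\eta_\alpha)h_j/4$ to $\mathbf w'\boldsymbol\Sigma\boldsymbol\xi$, and trials land with density $1/4$. Therefore $\theta\ge\mathbf h'\boldsymbol\gamma/32=\|\boldsymbol\gamma\|^*/32$. By (8), the better of the two constructions satisfies (c). $\square$

The next theorem first compares the counterparts at two radii, with no assumption on the first stage. For conic problems this becomes a cost guarantee.

**Theorem 1.** *Let $\rho=\rho(K_s)$.*

(a) *For every $\mathbf x$ and every $0<\varepsilon\le1$,*

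$$Q_\Delta(\mathbf x)\le R_\Delta(\mathbf x)\le(1+\varepsilon)\,Q_{200\rho\Delta/\varepsilon}(\mathbf x).\tag{9}$$

(b) *If Problem (1) is conic, the linear program (6) has optimal value between $Z$ and $400\rho Z$. Its optimal $\mathbf x$ costs at most $400\rho Z$ in Problem (1).*

**Proof.** (a) Let $\mathbf w$ be optimal in (5), and choose $\mathbf v$ by applying Lemma 1 to $\boldsymbol\Sigma\mathbf w$. Sort the numbers $\sigma_iw_i$ in decreasing order. Put $\pi_{ij}=w_i$ if $i$ has rank $j$, and $\pi_{ij}=0$ otherwise. This is feasible in (7), and it proves the first inequality.

Now let $\mathbf v,\boldsymbol\pi,\boldsymbol\omega$ be optimal in (7), and put $F=\sum_{i,j}\pi_{ij}\sigma_iv_j$. Take disjoint sets of measures $\pi_{ij}$. The function with values $\bar\sigma_i$ on these sets is distributed as $\bar g$. The function with values $v_j$ is at most one pointwise, and it has norm at most one because $\sum_i\pi_{ij}\le1$. Applying Lemma 2, we obtain

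$$F\le H+\|\bar g\|^*\le H+\rho\|\bar g\otimes\psi_K\|^*\le40\rho\theta.\tag{10}$$

Let $(\mathbf w,\boldsymbol\xi)$ be the random pair of that lemma. For any radius $\Delta'$, both $(\mathbf w,\Delta'\boldsymbol\xi)$ and $(\boldsymbol\omega-\varepsilon E\mathbf w,\mathbf 0)$ are feasible in (5). Hence

$$Q_{\Delta'}(\mathbf x)\ge\mathbf r'E\mathbf w+\Delta'\theta,\qquad Q_{\Delta'}(\mathbf x)\ge\mathbf r'(\boldsymbol\omega-\varepsilon E\mathbf w).$$

Adding $\varepsilon$ times the first inequality to the second gives

$$(1+\varepsilon)Q_{\Delta'}(\mathbf x)\ge\mathbf r'\boldsymbol\omega+\varepsilon\Delta'\theta.\tag{11}$$

For $\Delta'=200\rho\Delta/\varepsilon$, the right side is at least $\mathbf r'\boldsymbol\omega+5\Delta F=R_\Delta(\mathbf x)$.

(b) Put $\Lambda=200\rho\ge1$. Since $\check{\mathbf b}\ge\mathbf 0$, Eq. (7) and part (a) with $\varepsilon=1$ give

$$R_\Delta(\Lambda\mathbf x)\le\Lambda R_{\Delta/\Lambda}(\mathbf x)\le2\Lambda Q_\Delta(\mathbf x).$$

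For each $\mathbf x\in P$, the point $\Lambda\mathbf x\in P$ therefore costs at most $2\Lambda(\mathbf c'\mathbf x+Q_\Delta(\mathbf x))$ in (6). The remaining claims follow from $Q_\Delta\le R_\Delta$. $\square$

## 3. Optimality of the approximation

In this section, we show that no polynomial-time algorithm improves on Theorem 1(b) by more than an absolute constant, for any function norm, unless P = NP. We construct a polytope that either contains a large binary vector or contains only vectors at least as spread out as a multiple of $\psi_K$. This alternative does not refer to a norm, so one reduction serves all of them.

We start from the regular form of Label Cover, which follows from [13, Section 2] and Raz's theorem [19].

**Proposition 3.** *There is $c_0>0$ such that the following problem is NP-hard for every fixed integer $\nu\ge1$. The input is a simple bipartite graph with parts $U,V$, whose degrees are $3^\nu$ on $U$ and $5^\nu$ on $V$. Each edge carries a map $\pi_{uv}:\mathcal A\to\mathcal B$, where $|\mathcal A|=7^\nu$ and $|\mathcal B|=2^\nu$. Labels $a_u\in\mathcal A$ and $b_v\in\mathcal B$ satisfy the edge if $\pi_{uv}(a_u)=b_v$. One must distinguish satisfiable instances, in which some labeling satisfies all edges, from unsatisfiable instances, in which every labeling satisfies at most a fraction $e^{-c_0\nu}$.*

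Combining Label Cover with a family of partitions follows [13,14]. Our family must work at all scales $\ell$ simultaneously. Fix an integer $K\ge3$ and put $M=\lceil e^K\rceil$.

**Lemma 3.** *There is a family $\Phi$ of at most $\lceil e^{2K}(|\mathcal B|\ln(M+1)+K)\rceil$ maps $\mathcal B\to\{1,\dots,M\}$ with the following property. For every $\ell\in\{1,\dots,K\}$, every partial map defined on at least $2KMe^{-K/\ell}$ points agrees with some member of $\Phi$ on at least $\ell$ points.*

**Proof.** Since $Me^{-K/\ell}\ge1$, the domain contains $\ell$ disjoint groups of $\lceil Me^{-K/\ell}\rceil$ points. A uniformly random map agrees with the partial map somewhere in a given group with probability at least

$$1-\exp(-e^{-K/\ell})\ge\tfrac12e^{-K/\ell}.$$

It does so in every group with probability at least $2^{-\ell}e^{-K}\ge e^{-2K}$. There are at most $K(M+1)^{|\mathcal B|}$ choices of $\ell$ and of the partial map. By a union bound, the stated number of independent random maps fails with probability at most $Ke^{-K}<1$. $\square$

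**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that the following holds for every fixed integer $K\ge3$. Given a positive integer $k$ and a binary matrix $\mathbf B$ with between $1$ and $e^{C_0K}$ ones in each row, it is NP-hard to distinguish these two cases for $W=\{\mathbf w\ge\mathbf 0\mid\mathbf B'\mathbf w\le\mathbf e\}$:*

(a) *$W$ contains a binary vector with $k$ ones;*

(b) *every $\mathbf w\in W$ satisfies $\mathbf w^{[1/k]}\prec12\psi_K$.*

**Proof.** Choose $\nu=O(K)$ such that $5^\nu\ge M$ and $M^2K^2e^{-c_0\nu}\le e^{-K}$. Take an instance from Proposition 3, and put $k=|U|$.

We use pairwise independent neighbors to make agreements rare; compare the agreement soundness of [13,18]. Identify the neighbors of each $v\in V$ with the field of order $5^\nu$, and fix distinct field elements $\zeta_1,\dots,\zeta_M$. A *test* consists of $v$ and two field elements $\alpha,\beta$. It selects the neighbors $u_i=\alpha+\beta\zeta_i$ for $i=1,\dots,M$. In a uniformly random test, these neighbors are uniform and pairwise independent given $v$.

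The rows of $\mathbf B$ are the pairs $(u,a)\in U\times\mathcal A$. Write

$$z_{uv}(b)=\sum_{a:\,\pi_{uv}(a)=b}w_{ua}.$$

The columns of $\mathbf B$ express the constraints

$$\sum_aw_{ua}\le1\quad\text{for every }u\in U,\tag{12}$$

$$\sum_{b\in\mathcal B}z_{u_{\varphi(b)}v}(b)\le1\quad\text{for every test and every }\varphi\in\Phi.\tag{13}$$

A variable $w_{ua}$ can occur in (13) only in the term $b=\pi_{uv}(a)$, so the matrix is binary. Each row has at most $1+3^\nu25^\nu|\Phi|\le e^{C_0K}$ ones. For fixed $K$, the construction takes polynomial time.

If the instance is satisfiable, let $\mathbf w$ be the indicator vector of the labels on $U$. Only the term $b=b_v$ contributes to (13), so (a) holds.

Suppose that the instance is unsatisfiable, and let $\mathbf w\in W$. Let $\bar z_v(b)$ be the average of $z_{uv}(b)$ over the neighbors of $v$. By (12), we can label the vertices independently so that $u$ receives $a$ with probability at least $w_{ua}$, and $v$ receives $b$ with probability at least $\bar z_v(b)$. Considering the expected fraction of satisfied edges gives

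$$E_v\sum_b\bar z_v(b)^2\le e^{-c_0\nu}.$$

Call a test *bad* if $z_{u_iv}(b)>1/K$ and $z_{u_{i'}v}(b)>1/K$ for some $b$ and some $i\ne i'$. By pairwise independence and Markov's inequality, the fraction of bad tests is at most $M^2K^2e^{-c_0\nu}\le e^{-K}$.

For a test and an integer $1\le\ell\le K$, let

$$S_\ell=\{(b,i)\mid z_{u_iv}(b)>1/\ell\}.$$

By (12), always $|S_\ell|\le KM$. If the test is not bad, $S_\ell$ is the graph of a partial map. No member of $\Phi$ agrees with this map on $\ell$ points, since that would violate (13). Lemma 3 then gives $|S_\ell|<2KMe^{-K/\ell}$. In a random test each $(u_i,v)$ is a uniformly random edge. Averaging over tests and dividing by $M$, we obtain

$$E_{uv}\,\#\{b\mid z_{uv}(b)>1/\ell\}\le2Ke^{-K/\ell}+Ke^{-K}\le3Ke^{-K/\ell}.$$

For $1/K\le t\le1$, take $\ell=\lceil1/t\rceil\le\min\{K,2/t\}$. The expected number of $b$ with $z_{uv}(b)>t$ is then at most $3Ke^{-Kt/2}$. For $t>1$ it is zero. Integrating yields

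$$E_{uv}\sum_b(z_{uv}(b)-t)^+\le6e^{-Kt/2}$$

for $t\ge1/K$. The same bound holds for $0\le t<1/K$, because the left side is at most one.

The function $z\mapsto(z-t)^+$ is superadditive on $[0,\infty)$, and the graph is regular on $U$. For $0\le t\le1$ we conclude that

$$\frac1k\sum_{u,a}(w_{ua}-t)^+\le6e^{-Kt/2}\le12\big(e^{-Kt/12}-e^{-K}\big)=\int(12\psi_K-t)^+.$$

For $t>1$ the left side vanishes. This proves (b). $\square$

Approximating $Z$ within a factor $C\ge1$ means returning a number in $[Z,CZ]$.

**Theorem 2.** *Fix a function norm, and consider Problem (1) under the norms it generates. The following statements hold even when there is no first stage, $\check{\mathbf b}=\mathbf 0$, $\mathbf d=\mathbf e$, and $\mathbf B$ is binary.*

(a) *For every fixed integer $K\ge3$, it is NP-hard to approximate $Z$ within any factor $1\le C<\rho(K)/12$ on instances with at most $e^{C_0K}$ nonzeros per row.*

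(b) *There is $c_1>0$, independent of the norm and of $s$, such that for every fixed $s$ it is NP-hard to approximate $Z$ within any factor $1\le C<c_1\rho(K_s)$ on instances with at most $s$ nonzeros per row.*

**Proof.** (a) Choose a nonincreasing $g\ge0$ with

$$\|g\|^*>12C\,\|g\otimes\psi_K\|^*.\tag{14}$$

By approximation from below and Proposition 1(b), we may assume that $g$ is a step function with rational mesh $\mu$ and positive rational values $g_1,\dots,g_J$. These data are constants of the reduction.

Take a matrix from Lemma 4 and form the block diagonal matrix with $J$ copies of it. Put $\sigma_i=g_j$ for the rows in copy $j$. Let both the mesh and the radius $\Delta$ equal $\mu/k$. By (3) and linear programming duality,

$$Z=\max\|f_{\mathbf w}\|^*,\qquad f_{\mathbf w}=(\boldsymbol\Sigma\mathbf w)^{[\mu/k]},$$

where the maximum is over $\mathbf w=(\mathbf w^1,\dots,\mathbf w^J)\in W^J$.

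In case (a) of Lemma 4, some $f_{\mathbf w}$ is distributed as $g$, so $Z\ge\|g\|^*$. In case (b), for every $t\ge0$,

$$\int(f_{\mathbf w}-t)^+=\sum_j\frac\mu k\sum_i(g_jw_i^j-t)^+\le\sum_j\mu\int(12g_j\psi_K-t)^+.$$

This says that $f_{\mathbf w}\prec12\,g\otimes\psi_K$, so $Z\le12\|g\otimes\psi_K\|^*$. By (14), an approximation within $C$ distinguishes the cases.

(b) If $s\ge e^{3C_0}$, apply (a) with $K=\lfloor(\ln s)/C_0\rfloor$. The ratio $K_s/K$ lies between one and an absolute constant, so the claim follows from Proposition 2. For smaller $s$, the same proposition bounds $\rho(K_s)$ by an absolute constant, and we choose $c_1$ so that the range of $C$ is empty. $\square$

## 4. The $D$-norm and its dual as extreme cases

We now identify the easiest and the hardest norms. Guided by Proposition 2 of [8], we call a function norm a *$D$-norm* if its dual is

$$\max\{a\|g\|_\infty,\ b\|g\|_1\}$$

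for some $a,b\ge0$, not both zero. For $a,b>0$ the norm is $a^{-1}\int_0^{a/b}f^\downarrow$. The remaining cases are multiples of $L_1$ and $L_\infty$.

The *distance to the $D$-norms*, denoted by $\delta\in[1,\infty]$, is the infimum of the numbers $C$ such that $N\le\|\cdot\|\le CN$ for some $D$-norm $N$. By duality, it can equally be computed by comparing the dual norms.

**Proposition 4.** *For every function norm, $\sup_K\rho(K)\le2\delta$ and $\liminf_{K\to\infty}\rho(K)\ge\delta/2$.*

**Proof.** Since $\|\psi_K\|_\infty=1$ and $\|\psi_K\|_1\ge1/2$, every $D$-norm $N$ satisfies $N^*(g\otimes\psi_K)\ge N^*(g)/2$. This gives the first bound.

For the second, define

$$a=\lim_{t\downarrow0}\|1_{[0,t]}\|^*,\qquad b=\lim_{t\to\infty}\|1_{[0,t]}\|^*/t.$$

Fix $g\ne0$. Monotonicity gives $\|g\|^*\ge a\|g\|_\infty$. For large $t$ we have $(\|g\|_1/t)1_{[0,t]}\prec g$, so also $\|g\|^*\ge b\|g\|_1$.

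Fix $0<\eta<1$, and split $g\otimes\psi_K$ according to whether $\psi_K>\eta$. The part where $\psi_K>\eta$ is bounded by $\|g\|_\infty$, and its support has measure $\lambda_g(0)Ke^{-K\eta}\to0$. The upper limit of its dual norm is therefore at most $a\|g\|_\infty$.

The other part is bounded by $\eta\|g\|_\infty$ and has $L_1$ norm at most $\|g\|_1$. By convexity of $z\mapsto(z-t)^+$, it precedes $\eta\|g\|_\infty1_{[0,t_\eta]}$ in the order $\prec$, where $t_\eta=\|g\|_1/(\eta\|g\|_\infty)$. Its dual norm is thus at most $\|g\|_1\|1_{[0,t_\eta]}\|^*/t_\eta$. Letting $K\to\infty$ and then $\eta\to0$ gives

$$\limsup_{K\to\infty}\|g\otimes\psi_K\|^*\le a\|g\|_\infty+b\|g\|_1.$$

Suppose that $C=\liminf_K\rho(K)$ is finite. Then, for every $g$,

$$\max\{a\|g\|_\infty,b\|g\|_1\}\le\|g\|^*\le2C\max\{a\|g\|_\infty,b\|g\|_1\}.$$

In particular $(a,b)\ne(0,0)$, and $\delta\le2C$. $\square$

**Theorem 3.** *Fix a function norm, and consider conic instances of Problem (1) under the norms it generates, with no bound on $s$.*

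(a) *If $\delta<\infty$, then (6) approximates $Z$ within $800\delta$.*

(b) *It is NP-hard to approximate $Z$ within any fixed factor $1\le C<\delta/24$.*

*Hence, unless P = NP, a constant factor is attainable in polynomial time if and only if the norm is equivalent to a $D$-norm.*

**Proof.** Combine Proposition 4 with Theorems 1(b) and 2(a). $\square$

### 4.1. Comparison with other norms

To evaluate the index, we use the dilation constant and the integrated profile,

$$\chi(L)=\sup_{f\ne0}\frac{\|f\otimes1_{[0,L]}\|}{\|f\|},\qquad\Psi_K(u)=\int_0^u\psi_K.$$

We have $\Psi_K(u)\le\min\{u,1\}$, and $\Psi_K(u)=u$ near zero. For $u\le K$ we also have $\Psi_K(u)\le(u/K)\ln(eK/u)$.

**Proposition 5.** (a) *For the dual $D$-norm $\max\{\|f\|_1,\|f\|_\infty\}$, and for $\max\{\|f\|_1,\|f\|_2\}$, we have $\rho(K)=\Theta(K/\ln K)$.*

(b) *Always $\rho(K)\le2\chi(K)$. For fixed $1<p<\infty$, both $\|f\|_p$ and $\max\{\|f\|_p,\|f\|_\infty\}$ have $\rho(K)=\Theta(K^{1/p})$.*

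(c) *Let $\phi$ be a nonzero, continuous, concave, nondecreasing function with $\phi(0)=0$. The ordered norm $\|f\|=\int f^\downarrow d\phi$ has*

$$\rho(K)=\sup_{k>0}\ \inf_{u>0}\ \frac{\phi(ku)}{\phi(k)\Psi_K(u)}.\tag{15}$$

*For the harmonic weights $\phi(t)=\ln(1+t)$, this is $\Theta(\ln K/\ln\ln K)$.*

**Proof.** (a) Proposition 2 gives the upper bound. For the lower bound take $g=1_{[0,1]}$, which has dual norm one. For the first norm, $\|\psi_K\|^*=\Psi_K(1)\le(1+\ln K)/K$. For the second, use

$$\psi_K(u)\le\frac{\ln K}K1_{(0,K]}(u)+\frac{(\ln(1/u))^+}K.$$

The dual norm is bounded by both the $L_\infty$ and the $L_2$ norm. Hence $\|\psi_K\|^*\le(\ln K+\sqrt2)/K$.

(b) For $\|f\|\le1$, pairing $f^\downarrow\otimes1_{[0,K]}$ with $g^\downarrow\otimes\psi_K$ gives

$$\tfrac12\int f^\downarrow g^\downarrow\le\|f\otimes1_{[0,K]}\|\,\|g\otimes\psi_K\|^*\le\chi(K)\|g\otimes\psi_K\|^*.\tag{16}$$

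Both listed norms have $\chi(K)\le K^{1/p}$. For the lower bound, take $g=1_{[0,1]}$ and $q=p/(p-1)$. Then $\|\psi_K\|^*\le\|\psi_K\|_q\le\Gamma(q+1)^{1/q}K^{-1/p}$.

(c) Writing $f^\downarrow$ as a nonnegative mixture of the functions $1_{[0,k]}$ shows that $\|g\|^*=\sup_k\phi(k)^{-1}\int_0^kg^\downarrow$. Put $g_k=(k^{-1}\int_0^kg^\downarrow)1_{[0,k]}$. Then $\sup_k\|g_k\|^*=\|g\|^*$. Also $g_k\prec g$, which implies $g_k\otimes\psi_K\prec g\otimes\psi_K$. It therefore suffices to take $g=1_{[0,k]}$ in (4). For this function,

$$\|g\|^*=\frac k{\phi(k)},\qquad\|g\otimes\psi_K\|^*=\sup_u\frac{k\Psi_K(u)}{\phi(ku)},$$

which proves (15).

Now let $\phi(t)=\ln(1+t)$. The choices $u\to0$ and $u=K$ bound the infimum in (15) by $k/\phi(k)$ and by $2(1+\ln K/\phi(k))$, respectively. Use the first bound for $k\le\ln K$ and the second otherwise. This gives the upper estimate.

For the lower estimate take $k=\ln K$. The ratio $\phi(ku)/\Psi_K(u)$ is at least $k/2$ for $u\le1/k$. It is $\Omega(\sqrt K/\ln K)$ for $1/k\le u\le\sqrt K$, and it is at least $(\ln K)/2$ for $u\ge\sqrt K$. Dividing by $\phi(k)$ completes the proof. $\square$

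Together with Theorems 1–3, this proves the table in Section 1.

## 5. Uncertain matrices and multiple stages

In this section, we adapt the upper bound to two larger models. We use the normalization and notation of Section 2.1, except where stated.

### 5.1. Uncertain first-stage coefficients

As in [8], let one norm constrain all uncertain coefficients jointly, here with diagonal scaling. With $x_0=1$, the constraints in (2) become

$$(\mathbf A\mathbf x+\mathbf B\mathbf y)_i\ge\check b_i+\sum_k\sigma_{ik}\xi_{ik}x_k,\qquad\|(\xi_{ik})_{i,k}\|\le\Delta,$$

where $\sigma_{ik}\ge0$. Denote the worst-case recourse cost by $\bar Q_\Delta(\mathbf x)$. Put $z_{ik}=\sigma_{ik}|x_k|$, and construct $\mathcal V$ in the dimension of $(\xi_{ik})$. Let $\bar R_\Delta(\mathbf x)$ be the maximum over $\mathbf v\in\mathcal V$ of

$$\begin{aligned}\min\quad&\mathbf e'\mathbf y+\mathbf e'\boldsymbol\beta\\ \text{s.t.}\quad&(\mathbf B\mathbf y)_i\ge r_i+\sum_kp_{ik}+\sum_jq_{ij}&&\text{for all }i,\\ &p_{ik}+q_{ij}+\beta_j\ge5\Delta z_{ik}v_j&&\text{for all }i,k,j,\\ &\mathbf y,\boldsymbol\beta,\mathbf p,\mathbf q\ge\mathbf 0.\end{aligned}\tag{17}$$

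As in (6), the epigraph of $\bar R_\Delta$ has a linear description of polynomial size.

**Theorem 4.** *Let $\bar\rho=\min\{K/\ln K,\ e\chi(K)\}$, where $K=K_s$. For every $\mathbf x$ and every $0<\varepsilon\le1$,*

$$\bar Q_\Delta(\mathbf x)\le\bar R_\Delta(\mathbf x)\le(1+\varepsilon)\,\bar Q_{160\bar\rho\Delta/\varepsilon}(\mathbf x).$$

**Proof.** We have $\bar Q_\Delta(\mathbf x)=\max_{\mathbf w\in W}\{\mathbf r'\mathbf w+\Delta\|(w_iz_{ik})\|^*\}$. The dual of (17) maximizes $\mathbf r'\boldsymbol\omega+5\Delta F$, where $F=\sum_{i,k,j}\pi_{ikj}z_{ik}v_j$, subject to $\boldsymbol\omega\in W$, $\boldsymbol\pi\ge\mathbf 0$ and

$$\sum_j\pi_{ikj}\le\omega_i,\qquad\sum_k\pi_{ikj}\le\omega_i,\qquad\sum_{i,k}\pi_{ikj}\le1.$$

The first inequality follows as in Theorem 1, by setting $\boldsymbol\omega=\mathbf w$ and $\pi_{ikj}=w_i$ when $w_iz_{ik}$ has rank $j$.

For the second, take a maximizing $\mathbf v$ and an optimal dual solution. If $\omega_i>0$, the matrix $(\pi_{ikj}/\omega_i)_{k,j}$ is doubly substochastic. It is therefore the mean of a random partial matching of entries $k$ to positions $j$.

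Fix $L\in\{1,K/e\}$. Draw trials and weights as in Lemma 2, accept trials by rule (ii) alone, and define $\mathbf w$ as before. Then $\mathbf w\in W$ and $E\mathbf w\le\boldsymbol\omega$. A trial of row $i$ with $\eta_\alpha\le L\omega_i/K$ has weight at least $\psi_K(L)$. Each such trial independently draws a matching for its row and a uniform layer in $\{1,\dots,\lceil L\rceil\}$. Each matched entry requests its position in that layer. It *wins* if its trial is accepted and no earlier trial requested the same position and layer.

Let $\xi_{ik}$ be the largest $v_j$ won by entry $(i,k)$, divided by $\chi(\lceil L\rceil)$, or zero if the entry wins nothing. Every position is won at most $\lceil L\rceil$ times, so $\|\boldsymbol\xi\|\le1$.

Entry $(i,k)$ requests position $j$ an expected $L\pi_{ikj}/4$ times. Each position in each layer thus receives at most $1/4$ requests in expectation. As in Lemma 2, a request wins with conditional probability at least $1/2$. Hence

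$$\theta:=E\sum_{i,k}w_iz_{ik}\xi_{ik}\ge\frac{L\psi_K(L)}{32\,\chi(\lceil L\rceil)}F.$$

The better choice of $L$ gives $F\le32\bar\rho\theta$. Giving $\xi_{ik}$ the sign of $x_k$, we obtain (11) for $\bar Q$, and the theorem follows. $\square$

The hard instances of Theorem 2 are special cases of this model, and their value is proportional to $\Delta$. For fixed $\varepsilon$, the radius factor is therefore of optimal order whenever $\bar\rho=O(\rho)$, unless P = NP. This includes the norms listed in Proposition 5(a) and (b).

### 5.2. Multiple stages

We return to right-hand side uncertainty. Suppose that $\xi_1,\dots,\xi_m$ are revealed in this order and that $y_l$ may depend only on $\xi_1,\dots,\xi_{t_l}$. Let $\hat Q_\Delta(\mathbf x)$ be the infimum of the worst-case recourse cost over such policies.

We assume that every row $i$ has a column with $B_{il}>0$ and $t_l\ge i$. We now scale row $i$ so that the largest of these entries is one, and we let $l(i)$ be a column attaining it. Let $\hat R_\Delta(\mathbf x)$ be the value of

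$$\begin{aligned}\min\quad&\mathbf e'\mathbf y+\tau\\ \text{s.t.}\quad&\tau\ge\mathbf e'\boldsymbol\zeta^{\mathbf v}+\mathbf e'\boldsymbol\beta^{\mathbf v},&&\mathbf v\in\mathcal V,\\ &(\mathbf B\mathbf y)_i+\zeta_i^{\mathbf v}+\beta_j^{\mathbf v}\ge r_i+5\Delta\sigma_iv_j,&&\mathbf v\in\mathcal V,\quad i,j=1,\dots,m,\\ &\mathbf y,\boldsymbol\zeta^{\mathbf v},\boldsymbol\beta^{\mathbf v}\ge\mathbf 0.\end{aligned}\tag{18}$$

Let $\kappa\in[1,\infty]$ be the supremum of $\|h\|$ over all $h$ whose distribution function is a convex combination of distribution functions of members of the unit ball. If the ball is defined by constraints of the form $\int\varphi(|f|)\le1$, then $\kappa=1$. This covers Orlicz balls and their intersections, including budgeted sets.

**Theorem 5.** *Let $\hat\rho=\min\{\kappa\rho(K),\ 2(K+\log_2m+3)\}$, where $K=K_s$. For every $\mathbf x$ and every $0<\varepsilon\le1$,*

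$$\hat Q_\Delta(\mathbf x)\le\hat R_\Delta(\mathbf x)\le(1+\varepsilon)\,\hat Q_{400\hat\rho\Delta/\varepsilon}(\mathbf x).$$

*For conic problems this gives an $800\hat\rho$-approximation, for any number of stages.*

**Proof.** Given a solution of (18), use the threshold policy

$$\mathbf y(\boldsymbol\xi)=\mathbf y+\sum_i\big(r_i+\sigma_i\xi_i-(\mathbf B\mathbf y)_i\big)^+\mathbf e_{l(i)},$$

which is of the kind studied in [4,20]. It is feasible and nonanticipative. The worst-case cost of the sum is a two-stage cost with recourse matrix $\mathbf I$ and residual $\mathbf r-\mathbf B\mathbf y$. By the first inequality in (9), this cost is at most $\tau$. Thus $\hat Q_\Delta\le\hat R_\Delta$.

An optimal dual solution of (18) consists of probabilities $q_{\mathbf v}$ and numbers $\pi_{ij}^{\mathbf v}\ge0$. They satisfy $\sum_i\pi_{ij}^{\mathbf v}\le q_{\mathbf v}$ and $\mathbf B'\boldsymbol\omega\le\mathbf e$, where $\omega_i=\sum_{\mathbf v,j}\pi_{ij}^{\mathbf v}$. The value is $\mathbf r'\boldsymbol\omega+5\Delta F$, with $F=\sum_{\mathbf v,i,j}\pi_{ij}^{\mathbf v}\sigma_iv_j$. Let $h$ take the value $v_j$ on a set of measure $q_{\mathbf v}$, disjointly for all $\mathbf v$ and $j$. As in (10),

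$$F\le H+\int h^\downarrow\bar g^\downarrow.$$

We bound the integral in two ways. First, $\|h\|\le\kappa$, so it is at most $\kappa\rho(K)\|\bar g\otimes\psi_K\|^*$. Second, members of $\mathcal V$ have only $T+2$ possible nonzero values. By Carathéodory's theorem, the distribution of $h$ can be represented using at most $T+3$ positive weights $q_{\mathbf v}$. The triangle inequality then gives

$$\|h\otimes1_{[0,K]}\|\le\sum_{\mathbf v}\lceil Kq_{\mathbf v}\rceil\le K+T+3.$$

By the pairing in (16), the integral is at most $2(K+T+3)\|\bar g\otimes\psi_K\|^*$.

Apply Lemma 2 to the matrix obtained from $\mathbf B$ by setting the entries with $t_l<i$ to zero. We obtain $F\le40\hat\rho\theta$. Parts (a) and (b) of the lemma give

$$E[(\mathbf B'\mathbf w)_l\mid\mathcal F_{t_l}]\le1+\sum_{i>t_l}B_{il}\omega_i\le2.$$

Evaluate any policy feasible for radius $\Delta'$ at the random point $\Delta'\boldsymbol\xi$. Its component $y_l$ is $\mathcal F_{t_l}$-measurable, so

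$$\mathbf r'E\mathbf w+\Delta'\theta\le E[\mathbf w'\mathbf B\mathbf y]\le2E[\mathbf e'\mathbf y].$$

Thus $2\hat Q_{\Delta'}(\mathbf x)\ge\mathbf r'E\mathbf w+\Delta'\theta$. The nominal scenario gives $\hat Q_{\Delta'}(\mathbf x)\ge\mathbf r'(\boldsymbol\omega-\varepsilon E\mathbf w/2)$. Combining these inequalities yields

$$(1+\varepsilon)\hat Q_{\Delta'}(\mathbf x)\ge\mathbf r'\boldsymbol\omega+\varepsilon\Delta'\theta/2.$$

For $\Delta'=400\hat\rho\Delta/\varepsilon$, the right side is at least $\hat R_\Delta(\mathbf x)$. The conic case follows by the scaling argument of Theorem 1(b). $\square$

The two-stage problem is the case in which $t_l=m$ for all $l$. By Theorem 2, the multistage factor is therefore of optimal order for every function norm with $\kappa<\infty$, unless P = NP. For the remaining norms Theorem 5 gives $O(\log(2ms))$, and we do not know whether $O(\rho(K_s))$ is attainable.

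## References

[1] A. Andoni, H.L. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten, Approximate near neighbors for general symmetric norms, in: Proceedings of STOC, 2017.

[2] N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan, Solving packing integer programs via randomized rounding with alterations, *Theory Comput.* 8 (2012) 533–565.

[3] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, Boston, 1988.

[4] A. Ben-Tal, O. El Housni, V. Goyal, A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization, *Math. Program.* 182 (2020) 57–102.

[5] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, *Math. Program.* 99 (2004) 351–376.

[6] D. Bertsimas, H. Bidkhori, On the performance of affine policies for two-stage adaptive optimization: a geometric perspective, *Math. Program.* 153 (2015) 577–594.

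[7] D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, *Math. Program.* 134 (2012) 491–531.

[8] D. Bertsimas, D. Pachamanova, M. Sim, Robust linear optimization under general norms, *Oper. Res. Lett.* 32 (2004) 510–516.

[9] D. Bertsimas, M. Sim, The price of robustness, *Oper. Res.* 52 (2004) 35–53.

[10] D. Chakrabarty, C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, in: Proceedings of STOC, 2019.

[11] O. El Housni, A. Foussoul, V. Goyal, LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization, arXiv:2112.00868.

[12] O. El Housni, V. Goyal, On the optimality of affine policies for budgeted uncertainty sets, *Math. Oper. Res.* 46 (2021) 674–711.

[13] U. Feige, A threshold of ln n for approximating set cover, *J. ACM* 45 (1998) 634–652.

[14] U. Feige, K. Jain, M. Mahdian, V. Mirrokni, Robust combinatorial optimization with exponential scenarios, in: Proceedings of IPCO, 2007.

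[15] A. Gupta, V. Nagarajan, R. Ravi, Thresholded covering algorithms for robust and max–min optimization, *Math. Program.* 146 (2014) 583–615.

[16] W.B. Johnson, G. Schechtman, Sums of independent random variables in rearrangement invariant function spaces, *Ann. Probab.* 17 (1989) 789–808.

[17] S. Montgomery-Smith, Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables, *Israel J. Math.* 131 (2002) 51–60.

[18] D. Moshkovitz, The projection games conjecture and the NP-hardness of ln n-approximating set-cover, *Theory Comput.* 11 (2015) 221–235.

[19] R. Raz, A parallel repetition theorem, *SIAM J. Comput.* 27 (1998) 763–803.

[20] S. Thomä, G. Walther, M. Schiffer, Designing tractable piecewise affine policies for multi-stage adjustable robust optimization, arXiv:2207.00403.
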